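# The Accuracy of the Bethe Partition Function for Factor Graphs based on Homogeneous Rayleigh Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

If every local function of a bipartite normal factor graph is given by a multi-affine homogeneous real stable polynomial, then the Bethe partition function $Z_{\mathrm B}$ lower bounds the partition function $Z$. The monotonicity that underlies Huang and Vontobel's analysis of the sum-product algorithm (SPA) on these graphs needs less than stability: it needs only the Rayleigh inequalities at positive arguments. We ask what these inequalities alone imply about the accuracy of $Z_{\mathrm B}$.

We consider bipartite normal factor graphs with binary variables, with $Z>0$, and with local functions given by multi-affine homogeneous Rayleigh polynomials. Let $r$ be the Hamming weight of the valid configurations. We prove that
$$e^{-10r}\,Z_{\mathrm B}\le Z\le e^{r}\,Z_{\mathrm B}.$$
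In the lower bound, $10r$ can be replaced by five times the total number of arguments of those local functions that are not real stable, so the known bound for homogeneous real stable polynomials is a special case.

We also show that a loss of this order is unavoidable. There are such factor graphs with $Z\le e^{-\Omega(r)}Z_{\mathrm B}$, even if the local polynomials and their duals are also required to be log-concave.

## I. Introduction

Many counting problems amount to evaluating the partition function of a standard normal factor graph (S-NFG). The sum-product algorithm (SPA) estimates this quantity, and its fixed points correspond to stationary points of the Bethe free energy function [2]. The minimum of that function defines the Bethe partition function. On a graph with cycles this estimate can be arbitrarily poor, so it is useful to know which local functions come with a guarantee.

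For the permanent of a nonnegative matrix, Vontobel [3] established convexity of the Bethe free energy function and analyzed the SPA, and Gurvits [4] showed that the Bethe approximation is a lower bound. Anari and Oveis Gharan [5] and Straszak and Vishnoi [6] extended the lower bound to bipartite S-NFGs defined by real stable polynomials. Huang and Vontobel [1] studied the multi-affine homogeneous real stable (MAHRS) case. They identified the polytope of edge beliefs, proved convexity, and investigated the convergence of the SPA.

A real multi-affine polynomial $p$ is real stable if and only if
$$\partial_e p(z)\,\partial_{e'}p(z)\ \ge\ p(z)\,\partial_e\partial_{e'}p(z),\qquad e\ne e', \tag{1}$$
holds for all real $z$ [7, Theorem 5.6]. SPA messages are nonnegative, and the monotonicity argument in [1, Appendix H] invokes (1) only at such points. A polynomial with nonnegative coefficients that satisfies (1) on the positive orthant is called Rayleigh [8], [9]. This raises the following question.

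*Is the condition that makes the SPA monotone already enough to make the Bethe partition function a lower bound, or at least an accurate estimate?*

We answer this question for bipartite S-NFGs defined by multi-affine homogeneous Rayleigh (MAHR) polynomials and having a positive partition function. Let $r$ denote the Hamming weight of the valid configurations.

1. We prove that $e^{-10r}Z_{\mathrm B}\le Z\le e^rZ_{\mathrm B}$ (Theorem 7). The lower bound is the main result.
2. We show that the loss can be charged to the local functions that are not real stable (Corollary 8). If there are none, the statement is $Z\ge Z_{\mathrm B}$.
3. We construct S-NFGs in this class with $Z\le e^{-\Omega(r)}Z_{\mathrm B}$ (Theorem 9). Hence the Bethe partition function is not a lower bound, and the order of the exponent in Theorem 7 is optimal.
4. We verify that the polytope and convexity statements of [1] extend to this class (Proposition 6). Convergence of the SPA also extends, provided that there is a positive fixed point with a primitive Jacobian (Proposition 10).

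To our knowledge, no lower bound of the form $e^{-O(r)}Z_{\mathrm B}$ was known for Rayleigh polynomials. The proof in [5] sums out one variable at a time and relies on stability being preserved, whereas the Rayleigh property is known to lack several such closure properties [11], [12]. Beyond stability, Anari, Oveis Gharan, and Vinzant [13] approximate the number of common bases of two matroids within $2^{O(r)}$. Chen and Liu [14] give a randomized approximation scheme when one side is log-concave and the other has a log-concave dual. A MAHR polynomial need not have either property (Example 4).

Our proof uses no log-concavity. It compares the exact and the Bethe free energy face by face on the polytope of edge beliefs, and shows that a maximum of their suitably corrected difference cannot lie inside a face. The dimension count involved is a spectral version of the one used in iterative rounding for matroid intersection [15]. Rounding arguments for the related problem of finding a large coefficient, for determinants and real stable polynomials, appear in [16], [17].

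Section II defines the S-NFGs. Section III states the results on the Bethe partition function, and Section IV treats the SPA. All proofs are in the appendices.

### A. Basic Notations and Definitions

Logarithms are natural, with $0\log 0\triangleq0$ and $0^0\triangleq 1$. We write $z^x\triangleq\prod_e z_e^{x_e}$, and $|x|$ for the Hamming weight of $x$. For a vector $\beta$ with entries in $[0,1]$, let
$$H(\beta)\triangleq-\sum_e\bigl(\beta_e\log\beta_e+(1-\beta_e)\log(1-\beta_e)\bigr).$$
The elementary symmetric polynomial of degree $k$ is $\mathrm e_k$. For symmetric matrices, $M^+$ is the pseudo-inverse, $\|M\|_{\mathrm F}$ is the Frobenius norm, and $\preceq$ is the semidefinite order.

**Definition 1.** Let $f$ be a nonnegative function on binary vectors that is not identically zero. Its polynomial is $p(z)\triangleq\sum_xf(x)z^x$, and its dual is $f^*(x)\triangleq f(\mathbf 1-x)$. We call $f$ and $p$ *MAHR* if $p$ is homogeneous and (1) holds for all positive vectors $z$.

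Inequality (1) at a positive $z$ says that $x_e$ and $x_{e'}$ have nonpositive covariance under the probability mass function (PMF) proportional to $f(x)z^x$. It follows that duals of MAHR functions, and products of MAHR functions of disjoint sets of variables, are MAHR.

## II. A MAHR Polynomials-based S-NFG

**Definition 2.** An S-NFG $\mathsf N$ in this paper consists of the following objects.

1. A finite bipartite graph with left nodes $\mathcal I$, right nodes $\mathcal J$, and edge set $\mathcal E$. Parallel edges are allowed.
2. A variable $x_e\in\{0,1\}$ for each $e\in\mathcal E$.
3. For each node $v$, a MAHR local function $f_v$ of the variables on the incident edges, with polynomial $p_v$.

We set $f_{\mathrm L}\triangleq\prod_{i\in\mathcal I}f_i$ and $f_{\mathrm R}\triangleq\prod_{j\in\mathcal J}f_j$. Both are MAHR functions on $\{0,1\}^{\mathcal E}$. The global function is $g\triangleq f_{\mathrm L}f_{\mathrm R}$, its support $\mathcal C$ is the set of valid configurations, and the partition function is $Z(\mathsf N)\triangleq\sum_xg(x)$.

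**Assumption 3.** We assume that $Z(\mathsf N)>0$. Then $f_{\mathrm L}$ and $f_{\mathrm R}$ have the same degree $r$. To exclude a trivial case, we assume that $r\ge1$.

**Example 4.** The following are admissible local functions.

1. All MAHRS functions. Thus Definition 2 includes the S-NFGs of [1].
2. The indicator function of the bases of any matroid of rank three [10]. This includes the Fano matroid, which is not the support of any real stable polynomial [7, Theorem 6.6].
3. Every quadratic $\sum_{k<l}a_{kl}z_kz_l$ with all $a_{kl}\in[1,\sqrt2]$, in any number of variables. Indeed, for the pair $(1,2)$, the difference of the two sides of (1) is
$$\sum_{k\ge3}a_{1k}a_{2k}z_k^2+\sum_{3\le k<l}(a_{1k}a_{2l}+a_{1l}a_{2k}-a_{12}a_{kl})z_kz_l\ \ge 0 .$$

In Item 3, take two groups of four variables, with $a_{kl}=\sqrt2$ within a group and $a_{kl}=1$ across groups. The Hessian has the two positive eigenvalues $3\sqrt2\pm4$, so the polynomial is neither log-concave nor real stable. Its product with its dual, in disjoint variables, is a MAHR polynomial that is not log-concave and whose dual is not log-concave.

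## III. Bounds via the Bethe Partition Function

**Definition 5.** For $f$ as in Definition 1, let $\mathcal P(f)$ be the convex hull of its support. For $\beta\in\mathcal P(f)$, define
$$\phi_f(\beta)\triangleq\max_\mu\ \sum_x\mu(x)\log\frac{f(x)}{\mu(x)},$$
where $\mu$ ranges over the PMFs on the support of $f$ with mean $\beta$. We abbreviate $\phi_{\mathrm L}\triangleq\phi_{f_{\mathrm L}}$ and $\phi_{\mathrm R}\triangleq\phi_{f_{\mathrm R}}$, and define
$$\mathcal L_{\mathcal E}\triangleq\mathcal P(f_{\mathrm L})\cap\mathcal P(f_{\mathrm R}),\qquad F_{\mathrm B,\mathcal E}\triangleq H-\phi_{\mathrm L}-\phi_{\mathrm R},\qquad Z_{\mathrm B}(\mathsf N)\triangleq\exp\Bigl(-\min_{\mathcal L_{\mathcal E}}F_{\mathrm B,\mathcal E}\Bigr).$$

By subadditivity of entropy, $\phi_{\mathrm L}$ and $\phi_{\mathrm R}$ are the sums of the corresponding functions of the individual nodes. Therefore $F_{\mathrm B,\mathcal E}$ is the usual Bethe free energy function minimized over the node beliefs, as in [1, Definition 12]. In the same notation, $\log Z(\mathsf N)=\max\phi_g$.

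**Proposition 6.** It holds that $\mathcal L_{\mathcal E}=\operatorname{conv}(\mathcal C)$, and $F_{\mathrm B,\mathcal E}$ is convex on this set.

*Proof.* See Appendix B. ∎

The first statement also follows from the matroid intersection theorem, because the support of a MAHR polynomial is the set of bases of a matroid [9]. The second needs an argument different from that of [1], which uses log-concavity.

Proposition 6 shows that $\phi_g$ and $-F_{\mathrm B,\mathcal E}$ have the same domain. Our main result compares them at every point.

**Theorem 7.** Let $\mathsf N$ satisfy Definition 2 and Assumption 3. Then
$$\phi_g(\beta)\ \ge\ -F_{\mathrm B,\mathcal E}(\beta)-10r\qquad\text{for all }\beta\in\mathcal L_{\mathcal E}. \tag{2}$$
Moreover,
$$e^{-10r}\,Z_{\mathrm B}(\mathsf N)\ \le\ Z(\mathsf N)\ \le\ e^{r}\,Z_{\mathrm B}(\mathsf N).$$

*Proof.* See Appendix C. ∎

Replacing every local function by its dual leaves $Z$ and $Z_{\mathrm B}$ unchanged, so $r$ may be replaced by $\min\{r,|\mathcal E|-r\}$. The constants do not depend on the number of edges, the node degrees, or the weights.

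**Corollary 8.** Let $\mathsf N$ be as in Theorem 7. Let $n^\star$ be the total number of arguments of the local functions whose polynomials are not real stable. Then
$$Z(\mathsf N)\ \ge\ e^{-5n^\star}Z_{\mathrm B}(\mathsf N).$$

*Proof.* See Appendix D, where Theorem 7 is combined with the inequality of [5]. ∎

The next theorem shows that the exponential factors in these lower bounds cannot be removed.

**Theorem 9.** There are a constant $\delta\in(0,1)$ and a MAHR polynomial $p_\star$ of degree $5$ in $10$ variables with the following properties.

1. Both $p_\star$ and its dual are log-concave on the positive orthant.
2. For every $m\ge1$ there is an S-NFG $\mathsf N_m$ with $r=5m$ such that
$$0<Z(\mathsf N_m)\le(6m+1)(1-\delta)^m\,Z_{\mathrm B}(\mathsf N_m).$$
Its $m$ left nodes have the polynomial $p_\star$, its right nodes have elementary symmetric polynomials, and the all-one messages form an SPA fixed point.

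The inequality in Item 2 also holds for an S-NFG without parallel edges and with $r=15m$.

*Proof.* See Appendix E. ∎

In the other direction, $m$ disjoint copies of the S-NFG for the permanent of the $2\times2$ all-one matrix have $r=2m$ and $Z=2^mZ_{\mathrm B}$. So the worst-case value of $\log(Z/Z_{\mathrm B})$ is of order $r$ for both signs. We do not know the best constant in the lower bound.

## IV. Behavior of the Sum-Product Algorithm

We use the messages $\overleftarrow V_t,\overrightarrow V_t\in\mathbb R_{>0}^{\mathcal E}$ of [1, Lemmas 18 and 44]. For an edge $e$ at a node $v$, the outgoing message is
$$\frac{\partial_ep_v}{p_v}\Big|_{z_e=0},$$
evaluated at the incoming messages on the other edges of $v$. The left nodes map $\overleftarrow V_{t-1}$ to $\overrightarrow V_t$, and the right nodes map $\overrightarrow V_t$ to $\overleftarrow V_t$. Let $T$ denote the map $\log\overleftarrow V_{t-1}\mapsto\log\overleftarrow V_t$.

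**Proposition 10.**

1. Consider a nonnegative local function none of whose variables is constant on its support. Its outgoing messages are non-increasing in all incoming messages if and only if (1) holds on the positive orthant.
2. Let $\mathsf N$ be as in Theorem 7. Suppose that the SPA has a positive fixed point at which the Jacobian of $T$ is primitive, i.e., some power of it has only positive entries. Then the edge beliefs of this fixed point minimize $F_{\mathrm B,\mathcal E}$. From every positive initialization, $\overleftarrow V_t$ converges exponentially fast to a positive multiple of the fixed-point messages, and the edge beliefs converge to those of the fixed point.

*Proof.* See Appendix F. ∎

Some condition such as primitivity is needed, since on a single cycle the messages can circulate forever. The link between Rayleigh measures and monotone message passing is also central to the work of Salez [18]. Proposition 10 is included to show that the class in Theorem 7 is exactly the class of homogeneous local functions on which this monotonicity is available.

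## References

[1] Y. Huang and P. O. Vontobel, "The Bethe partition function and the SPA for factor graphs based on homogeneous real stable polynomials," in *Proc. IEEE Int. Symp. Inf. Theory*, 2024.

[2] J. S. Yedidia, W. T. Freeman, and Y. Weiss, "Constructing free-energy approximations and generalized belief propagation algorithms," *IEEE Trans. Inf. Theory*, vol. 51, no. 7, 2005.

[3] P. O. Vontobel, "The Bethe permanent of a nonnegative matrix," *IEEE Trans. Inf. Theory*, vol. 59, no. 3, 2013.

[4] L. Gurvits, "Unleashing the power of Schrijver's permanental inequality with the help of the Bethe approximation," *Elec. Coll. Comp. Compl.*, 2011.

[5] N. Anari and S. Oveis Gharan, "A generalization of permanent inequalities and applications in counting and optimization," *Adv. Math.*, vol. 383, 2021. arXiv:1702.02937.

[6] D. Straszak and N. K. Vishnoi, "Belief propagation, Bethe approximation and polynomials," *IEEE Trans. Inf. Theory*, vol. 65, no. 7, 2019.

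[7] P. Brändén, "Polynomials with the half-plane property and matroid theory," *Adv. Math.*, vol. 216, 2007.

[8] Y.-B. Choe and D. G. Wagner, "Rayleigh matroids," *Combin. Probab. Comput.*, vol. 15, 2006.

[9] D. G. Wagner, "Negatively correlated random variables and Mason's conjecture for independent sets in matroids," *Ann. Comb.*, vol. 12, 2008.

[10] D. G. Wagner, "Rank-three matroids are Rayleigh," *Electron. J. Combin.*, vol. 12, 2005.

[11] J. Borcea, P. Brändén, and T. M. Liggett, "Negative dependence and the geometry of polynomials," *J. Amer. Math. Soc.*, vol. 22, 2009.

[12] J. Kahn and M. Neiman, "Negative correlation and log-concavity," *Random Struct. Algorithms*, vol. 37, 2010.

[13] N. Anari, S. Oveis Gharan, and C. Vinzant, "Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids," in *Proc. IEEE Symp. Found. Comp. Sci.*, 2018.

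[14] X. Chen and K. Liu, "An FPRAS for counting common bases of two matroids," arXiv:2610.06724, 2026.

[15] L. C. Lau, R. Ravi, and M. Singh, *Iterative Methods in Combinatorial Optimization*. Cambridge Univ. Press, 2011.

[16] N. Bansal and Y. Xu, "Efficient algorithms for subdeterminant maximization under partition matroids," arXiv:2609.18103, 2026.

[17] "Iterative rounding for determinant maximization and real stable polynomials," arXiv:2612.11506, 2026.

[18] J. Salez, "The cavity method for counting spanning subgraphs subject to local constraints," arXiv preprint, 2011.

[19] M. J. Wainwright and M. I. Jordan, "Graphical models, exponential families, and variational inference," *Found. Trends Mach. Learn.*, vol. 1, 2008.

[20] W. N. Anderson and R. J. Duffin, "Series and parallel addition of matrices," *J. Math. Anal. Appl.*, vol. 26, 1969.

[21] J. Borcea and P. Brändén, "Multivariate Pólya–Schur classification problems in the Weyl algebra," *Proc. London Math. Soc.*, vol. 101, 2010.

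[22] P. Brändén and J. Huh, "Lorentzian polynomials," *Ann. of Math.*, vol. 192, 2020.

## Appendix A. Covariance Matrices of MAHR Functions

We begin with standard facts about exponential families (see [19, Section 3]), applied to each face of $\mathcal P(f)$.

**Lemma 11.** Let $f$ be as in Definition 1, let $\beta\in\mathcal P(f)$, and let $\mathcal F$ be the smallest face of $\mathcal P(f)$ containing $\beta$.

1. The function $\phi_f$ is continuous on $\mathcal P(f)$, and $\phi_f(\beta)=\inf_{z>0}\log\bigl(p(z)/z^\beta\bigr)$. Outside $\mathcal P(f)$, this infimum is $-\infty$.
2. The maximizer $\mu$ in Definition 5 is unique. For some vector $\lambda$, it is proportional to $f(x)e^{\langle\lambda,x\rangle}$ on $\mathcal F$ and zero elsewhere.
3. The range of the covariance matrix $C$ of $\mu$ is the linear space parallel to $\mathcal F$. For $u$ in this space, $t\mapsto\phi_f(\beta+tu)$ is smooth near $0$, with second derivative $-u^{\mathsf T}C^+u$ at $0$.

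Let $\mathcal K$ be the set of coordinates with $0<\beta_e<1$, and let $k=k(\beta)\triangleq|\mathcal K|$. Put $d_e\triangleq\beta_e(1-\beta_e)$ and $D\triangleq\operatorname{diag}(d_e)_{e\in\mathcal K}$. The matrix $C$ vanishes outside $\mathcal K\times\mathcal K$, and we identify it with this block.

We call $X\triangleq D^{-1/2}CD^{-1/2}$ the *correlation matrix of $f$ at $\beta$*. Its diagonal entries equal $1$. If $v$ is in the range of $X$, then the second derivatives of $\phi_f$ and $H$ in the direction $u=D^{1/2}v$ are
$$-v^{\mathsf T}X^+v\qquad\text{and}\qquad-\|v\|^2, \tag{3}$$
respectively.

**Lemma 12.** Let $f$ be MAHR of degree $r$, let $\beta\in\mathcal P(f)$, and let $\mu$ and $X$ be as above.

1. It holds that $\mu(x)\le\beta^x$ for all $x$ in the support of $\mu$.

If $k\ge1$, then the following also hold.

2. We have $0\preceq X\preceq2I$, and $X$ annihilates the vector $(\sqrt{d_e})_{e\in\mathcal K}$.
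3. At least $k/2$ eigenvalues of $X$, counted with multiplicity, are at least $1/2$.
4. We have $\|I-X\|_{\mathrm F}^2\le2r$.

*Proof.* Choose $\nu$ such that $\langle\nu,\cdot\rangle$ is maximized over $\mathcal P(f)$ exactly on $\mathcal F$. Then $\mu$ is the limit, as $t\to\infty$, of the PMFs proportional to $f(x)e^{\langle\lambda+t\nu,x\rangle}$. Consequently, distinct coordinates have nonpositive covariance under $\mu$, and also under every PMF proportional to $\mu(x)z^x$ with $z>0$.

For Item 1, increasing $z_{e'}$ therefore cannot increase the mean of $x_e$ when $e\neq e'$. Letting $z_{e'}\to\infty$ for all $e'$ in a set not containing $e$ shows that conditioning on these coordinates being $1$ does not increase the probability that $x_e=1$. The chain rule gives Item 1.

For Item 2, put $c_{ee'}\triangleq-C_{ee'}\ge0$ for $e\ne e'$. Since $|x|$ is constant, the rows of $C$ sum to zero. Hence
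$$\sum_{e'\ne e}c_{ee'}=d_e,\qquad y^{\mathsf T}Cy=\frac12\sum_{e\ne e'}c_{ee'}(y_e-y_{e'})^2\le2\sum_ed_ey_e^2,$$
where the middle sum is over ordered pairs. This gives Item 2.

For Item 3, split $\mathcal K$ into two parts so that the total weight $c$ between them is maximal, and let $\mathcal T$ be a part of size at least $k/2$. Moving one element cannot increase this weight, so $\sum_{e'\notin\mathcal T}c_{ee'}\ge d_e/2$ for all $e\in\mathcal T$. Thus $y^{\mathsf T}Cy\ge\frac12\sum_ed_ey_e^2$ for every $y$ supported on $\mathcal T$. The Courant–Fischer theorem gives Item 3.

For Item 4, fix $e\ne e'$ in $\mathcal K$ and put
$$s\triangleq(1-\beta_e)+(1-\beta_{e'}),\qquad t\triangleq(1-\beta_e)(1-\beta_{e'}),\qquad t'\triangleq\beta_e\beta_{e'}=1-s+t .$$
The probabilities that both coordinates are $0$ and that both are $1$ equal $t-c_{ee'}$ and $t'-c_{ee'}$, so $c_{ee'}\le\min\{t,t'\}$. Moreover, $t\le s\max\{t,t'\}$. This is clear for $s\ge1$, and for $s<1$ it follows from $st'-t=(1-s)(s-t)\ge0$. Therefore
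$$X_{ee'}^2=\frac{c_{ee'}^2}{tt'}\le\frac{c_{ee'}}{\max\{t,t'\}}\le c_{ee'}\Bigl(\frac1{1-\beta_e}+\frac1{1-\beta_{e'}}\Bigr).$$
Summing over ordered pairs gives $\|I-X\|_{\mathrm F}^2\le2\sum_{e\in\mathcal K}d_e/(1-\beta_e)\le2r$. ∎

We now combine the two sides of the S-NFG. For positive semidefinite matrices $X$ and $Y$, the parallel sum $W\triangleq X(X+Y)^+Y$ is positive semidefinite, its range is $\mathcal V\triangleq\operatorname{range}X\cap\operatorname{range}Y$, and
$$v^{\mathsf T}W^+v=v^{\mathsf T}X^+v+v^{\mathsf T}Y^+v,\qquad v\in\mathcal V \tag{4}$$
(see [20]).

**Lemma 13.** Let $\beta\in\mathcal L_{\mathcal E}$ with $k=k(\beta)\ge1$. Let $X$ and $Y$ be the correlation matrices of $f_{\mathrm L}$ and $f_{\mathrm R}$ at $\beta$, and let $W$ and $\mathcal V$ be as above.

1. There is a nonzero $v\in\mathcal V$ with $v^{\mathsf T}W^+v\le4\|v\|^2$.
2. It holds that $2\operatorname{tr}W\ge k-\frac52r$.

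*Proof.* For each of $X$ and $Y$, consider the span of the eigenvectors with eigenvalue at least $1/2$. By Lemma 12, both spans have dimension at least $k/2$. Both also lie in the $(k-1)$-dimensional space orthogonal to $(\sqrt{d_e})_e$. They therefore share a nonzero vector $v$. Both terms on the right of (4) are then at most $2\|v\|^2$, which proves Item 1.

For Item 2, put $M\triangleq(X+Y)/2$ and $E\triangleq(X-Y)/2$. Since $-M\preceq E\preceq M$, we can write $E=M^{1/2}RM^{1/2}$, where $R$ is symmetric, has operator norm at most $1$, and vanishes on $\ker M$. Furthermore,
$$2W=(M+E)M^+(M-E)=M-EM^+E .$$
Work in an orthonormal eigenbasis of $M$, with eigenvalues $m_1,\dots,m_k$. Then
$$\operatorname{tr}(EM^+E)=\frac12\sum_{a,b}R_{ab}^2(m_a+m_b),\qquad\|E\|_{\mathrm F}^2=\sum_{a,b}R_{ab}^2\,m_am_b .$$
Every real $s$ satisfies $s\le\frac54(s^2-2s+2)$. For $s=m_a+m_b$, this reads
$$m_a+m_b\le\tfrac54\bigl((1-m_a)^2+(1-m_b)^2+2m_am_b\bigr).$$
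Using $\sum_bR_{ab}^2\le1$ and then Item 4 of Lemma 12, we obtain
$$\operatorname{tr}(EM^+E)\le\tfrac54\bigl(\|I-M\|_{\mathrm F}^2+\|E\|_{\mathrm F}^2\bigr)=\tfrac58\bigl(\|I-X\|_{\mathrm F}^2+\|I-Y\|_{\mathrm F}^2\bigr)\le\tfrac52r .$$
Since $\operatorname{tr}M=k$, Item 2 follows. ∎

## Appendix B. Proof of Proposition 6

The inclusion $\operatorname{conv}(\mathcal C)\subseteq\mathcal L_{\mathcal E}$ is immediate. Suppose that $\beta\in\mathcal L_{\mathcal E}$ has $k(\beta)\ge1$, and take $v$ from Item 1 of Lemma 13. By Item 3 of Lemma 11, the points $\beta\pm tD^{1/2}v$ lie in both $\mathcal P(f_{\mathrm L})$ and $\mathcal P(f_{\mathrm R})$ for small $t$. So $\beta$ is not a vertex of $\mathcal L_{\mathcal E}$.

Every vertex is therefore a binary vector. A binary vector in the convex hull of a set of binary vectors belongs to that set. Hence every vertex lies in the supports of both $f_{\mathrm L}$ and $f_{\mathrm R}$, that is, in $\mathcal C$.

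For convexity, consider a nondegenerate segment in $\mathcal L_{\mathcal E}$. At any of its interior points, its direction has the form $D^{1/2}v$ with $v\in\mathcal V$. By (3), the second derivative of $F_{\mathrm B,\mathcal E}$ in this direction is
$$v^{\mathsf T}X^+v+v^{\mathsf T}Y^+v-\|v\|^2 .$$
This is nonnegative because $X,Y\preceq2I$. Continuity extends convexity to the endpoints. ∎

## Appendix C. Proof of Theorem 7

By Proposition 6, the function
$$\Delta\triangleq-F_{\mathrm B,\mathcal E}-\phi_g=\phi_{\mathrm L}+\phi_{\mathrm R}-\phi_g-H$$
is defined and continuous on $\mathcal L_{\mathcal E}$. It vanishes at the vertices. To prove (2), we have to show that $\Delta\le10r$.

Put $u_0\triangleq25r/6$, and define the continuous non-increasing function
$$\varepsilon(u)\triangleq\begin{cases}3,&0\le u\le u_0,\\[1mm] \dfrac{5r}{u-\frac52r},&u\ge u_0.\end{cases}$$

**Lemma 14.** Let $\epsilon\ge0$, and let $\beta\in\mathcal L_{\mathcal E}$ with $k=k(\beta)\ge1$. Suppose that $\beta$ maximizes $\Delta-\epsilon H$ over the smallest face of $\mathcal L_{\mathcal E}$ that contains it. Then $\epsilon\le\varepsilon(k)$.

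*Proof.* The linear space parallel to this face consists of the directions in which $\beta$ can be moved both ways within $\mathcal P(f_{\mathrm L})$ and within $\mathcal P(f_{\mathrm R})$. It is therefore $D^{1/2}\mathcal V$.

Let $S$ be the correlation matrix of $g$ at $\beta$. Since $\mathcal P(g)=\mathcal L_{\mathcal E}$, Lemma 11 shows that $S$ has range $\mathcal V$. The only other facts about $S$ that we use are that it is positive semidefinite and that $\operatorname{tr}S=k$.

By (3) and (4), the second-order condition for a maximum is
$$v^{\mathsf T}W^+v\ \ge\ v^{\mathsf T}S^+v+(1+\epsilon)\|v\|^2,\qquad v\in\mathcal V. \tag{5}$$
Inserting the vector from Item 1 of Lemma 13 gives $\epsilon\le3$.

Next, both $W$ and $S$ are positive definite on $\mathcal V$ and vanish on its orthogonal complement. Inverting (5) on $\mathcal V$ gives
$$W\preceq S\bigl(I+(1+\epsilon)S\bigr)^{-1}.$$
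The function $s\mapsto s/(1+(1+\epsilon)s)$ is concave on $[0,\infty)$, and the $k$ eigenvalues of $S$ have mean $1$. Jensen's inequality yields $\operatorname{tr}W\le k/(2+\epsilon)$. Together with Item 2 of Lemma 13, this gives
$$k-\tfrac52r\le\frac{2k}{2+\epsilon},\qquad\text{i.e.,}\qquad\epsilon\,\bigl(k-\tfrac52r\bigr)\le5r .$$
The two bounds on $\epsilon$ prove the lemma. ∎

We now descend through the faces. For $0\le k\le n\triangleq|\mathcal E|$, let
$$\mathcal L_k\triangleq\{\beta\in\mathcal L_{\mathcal E}:k(\beta)\le k\}.$$
This set is a nonempty union of faces of $\mathcal L_{\mathcal E}$, and so it is compact.

The entropy of a coordinate is at most $\beta_e\log(e/\beta_e)$, where $e$ inside the logarithm is Euler's number, and the coordinates sum to $r$. By Jensen's inequality,
$$H(\beta)\le\eta(k)\quad\text{on }\mathcal L_k,\qquad\text{where }\ \eta(u)\triangleq r+r\log\frac{\max\{u,r\}}r . \tag{6}$$
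The function $\eta$ is non-decreasing.

Let $k\ge1$ and $\epsilon>\varepsilon(k)$. By Lemma 14, a maximizer of $\Delta-\epsilon H$ over $\mathcal L_k$ cannot have exactly $k$ fractional coordinates. Hence the maxima over $\mathcal L_k$ and over $\mathcal L_{k-1}$ agree. By continuity in $\epsilon$, they also agree for $\epsilon=\varepsilon(k)$.

Define $M_k\triangleq\max_{\mathcal L_k}\bigl(\Delta-\varepsilon(k)H\bigr)$. Then $M_0=0$, and by (6),
$$M_k=\max_{\mathcal L_{k-1}}\bigl(\Delta-\varepsilon(k)H\bigr)\le M_{k-1}+\bigl(\varepsilon(k-1)-\varepsilon(k)\bigr)\,\eta(k-1).$$
For every $\beta\in\mathcal L_{\mathcal E}=\mathcal L_n$, it follows that
$$
\begin{aligned}
\Delta(\beta)&\le\sum_{k=1}^n\bigl(\varepsilon(k-1)-\varepsilon(k)\bigr)\eta(k-1)+\varepsilon(n)\eta(n)\\
&\overset{(a)}\le\int_{u_0}^\infty\eta(u)\bigl(-\varepsilon'(u)\bigr)\,\mathrm du\\
&\overset{(b)}=3\eta(u_0)+\int_{u_0}^\infty\frac{5r}{u-\frac52r}\cdot\frac ru\,\mathrm du\\
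&=\Bigl(3+3\log\tfrac{25}6+2\log\tfrac52\Bigr)r\ <\ 10r .
\end{aligned}
$$
Step (a) holds because $\eta$ is non-decreasing, while $\varepsilon$ is constant up to $u_0$ and decreases to $0$. Step (b) is integration by parts.

This proves (2). Since $\log Z(\mathsf N)=\max\phi_g$, the lower bound on $Z(\mathsf N)$ follows.

For the upper bound, let $\pi\triangleq g/Z(\mathsf N)$ and let $\beta$ be its mean. Let $\mu$ be the maximizer that defines $\phi_{\mathrm L}(\beta)$. The support of $\pi$ lies in the smallest face of $\mathcal P(f_{\mathrm L})$ containing $\beta$, and hence in the support of $\mu$.

On that support, $\log(f_{\mathrm L}/\mu)$ is an affine function of $x$. It therefore has the same expectation under $\pi$ as under $\mu$. By Item 1 of Lemma 12,
$$\phi_{\mathrm L}(\beta)=\mathbb E_\pi\log\frac{f_{\mathrm L}}\mu\ \ge\ \mathbb E_\pi\log f_{\mathrm L}-\sum_e\beta_e\log\beta_e .$$
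By definition, $\phi_{\mathrm R}(\beta)\ge\mathbb E_\pi\log(f_{\mathrm R}/\pi)$. Adding the two inequalities and subtracting $H(\beta)$ gives
$$-F_{\mathrm B,\mathcal E}(\beta)\ \ge\ \log Z(\mathsf N)+\sum_e(1-\beta_e)\log(1-\beta_e)\ \ge\ \log Z(\mathsf N)-r,$$
because $(1-t)\log(1-t)\ge-t$ on $[0,1]$. ∎

## Appendix D. Proof of Corollary 8

We use two published results.

- Let $p$ and $q$ be multi-affine real stable polynomials with nonnegative coefficients $p_x$ and $q_x$, and let $\alpha$ have entries in $[0,1]$. By [5, Theorem 1.1],
$$\sum_xp_xq_x\ \ge\ e^{-H(\alpha)}\,\inf_{y>0}\frac{p(y)}{y^\alpha}\,\inf_{z>0}\frac{q(z)}{z^\alpha}. \tag{7}$$
- If $p(-z)$ is real stable, then the differential operator $p(\partial)$ maps real stable polynomials to real stable polynomials or to zero [21]. This applies in particular to every homogeneous real stable $p$.

For $n^\star=0$, the corollary is (7). So let $n^\star\ge1$.

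*Step 1.* We may assume that all local functions that are not real stable are on the left. To arrange this, move each right node to the left and replace its function by its dual. This preserves real stability. Then subdivide every edge by a new right node with polynomial $z+z'$.

The partition function is unchanged. An edge belief $\beta_e$ becomes the pair $(\beta_e,1-\beta_e)$. The new node contributes one binary entropy term to $-F_{\mathrm B,\mathcal E}$, and the additional edge removes one. So $Z_{\mathrm B}$ is also unchanged.

*Step 2.* Split the edges into the $n^\star$ edges at nodes that are not real stable and the remaining edges. Accordingly, write $x=(x^\star,x^\circ)$ and $f_{\mathrm L}(x)=f^\star(x^\star)f^\circ(x^\circ)$. Let $p^\circ(z)$ and $q(t,z)$ be the polynomials of $f^\circ$ and $f_{\mathrm R}$. Both are real stable. Define
$$\tilde f(x^\star)\triangleq\sum_{x^\circ}f^\circ(x^\circ)f_{\mathrm R}(x^\star,x^\circ).$$
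Its polynomial is $\tilde q(t)=p^\circ(\partial_z)q(t,z)|_{z=0}$, which is nonzero, homogeneous, and real stable. Hence the two-node S-NFG $\tilde{\mathsf N}$ with local functions $f^\star$ and $\tilde f$ satisfies Definition 2, and $Z(\tilde{\mathsf N})=Z(\mathsf N)$.

*Step 3.* Let $\beta=(\beta^\star,\beta^\circ)\in\mathcal L_{\mathcal E}$. For fixed $t>0$, apply (7) to $p^\circ$ and $q(t,\cdot)$ with $\alpha=\beta^\circ$. Divide by $t^{\beta^\star}$ and take the infimum over $t$. Item 1 of Lemma 11 gives $\beta^\star\in\mathcal P(\tilde f)$ and
$$\phi_{\tilde f}(\beta^\star)\ \ge\ \phi_{f^\circ}(\beta^\circ)+\phi_{\mathrm R}(\beta)-H(\beta^\circ).$$
Adding $\phi_{f^\star}(\beta^\star)-H(\beta^\star)$ to both sides and maximizing over $\beta$ shows that $Z_{\mathrm B}(\tilde{\mathsf N})\ge Z_{\mathrm B}(\mathsf N)$.

Let $r^\star$ be the degree of $f^\star$. Since $f^\star$ is not a monomial, $0<r^\star<n^\star$. Apply Theorem 7 to $\tilde{\mathsf N}$ or to its dual. The loss in the exponent is at most $10\min\{r^\star,n^\star-r^\star\}\le5n^\star$. ∎

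## Appendix E. Proof of Theorem 9

The proof has four parts. We construct a Rayleigh polynomial in four variables, make it homogeneous, verify log-concavity, and assemble the S-NFG. Throughout, $a>0$ is a sufficiently small constant.

### 1) A polynomial in four variables

Define
$$G(u)\triangleq1-a(3u_1+u_2)(3u_3+u_4)-a^3\bigl(2u_1u_2+2u_3u_4+5u_1u_2u_3u_4\bigr)$$
and
$$b(z)\triangleq\sum_{x\in\{0,1\}^4}G(2x-\mathbf 1)\,z^x=\prod_{l=1}^4(1+z_l)\cdot G(u),\qquad u_l\triangleq\frac{z_l-1}{z_l+1}.$$
The coefficients of $b$ are $1+O(a)$.

**Lemma 15.** For small $a$, the polynomial $b$ satisfies (1) on the positive orthant.

*Proof.* Inequality (1) says that the mixed second derivatives of the logarithm are nonpositive. Each $u_l$ is an increasing function of $z_l$ with values in $(-1,1)$. So it suffices to show that
$$\Gamma_{ll'}\triangleq\partial_lG\,\partial_{l'}G-G\,\partial_l\partial_{l'}G\ \ge\ 0\quad\text{on }[-1,1]^4 .$$
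For $l\in\{1,2\}$ and $l'\in\{3,4\}$, we have $\Gamma_{ll'}\ge a-O(a^2)>0$.

With $\ell\triangleq3u_3+u_4$, a direct computation gives
$$\Gamma_{12}=3a^2\ell^2+a^3(1-2a^3u_3u_4)(2+5u_3u_4).$$
If $|\ell|\ge1/5$, then the first term is at least $3a^2/25$ and dominates the second. Otherwise, $3u_3u_4=\ell u_4-u_4^2\ge-6/5$, so that $2+5u_3u_4\ge0$ and both terms are nonnegative. The pair $(3,4)$ is symmetric. ∎

### 2) Homogenization

We use a variant of the symmetric homogenization of [11]. Let $b_k$ be the part of $b$ of degree $k$, and put $\gamma_k\triangleq1/\binom6{5-k}$. Thus
$$(\gamma_0,\dots,\gamma_4)=\bigl(\tfrac16,\tfrac1{15},\tfrac1{20},\tfrac1{15},\tfrac16\bigr).$$
With six new variables $w$, define
$$p_\star(z,w)\triangleq\sum_{k=0}^4\gamma_k\,b_k(z)\,\mathrm e_{5-k}(w).$$

**Lemma 16.** For small $a$, the polynomial $p_\star$ is MAHR.

*Proof.* After multiplying by a constant, we may assume that the coefficients of $b$ lie in $[1,\sigma]$ with $\sigma^2\le6/5$. There are three types of pairs of variables.

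*Two $w$-variables.* Fix $z>0$. Newton's inequalities in four variables give $\mathrm e_k^2\ge\frac94\mathrm e_{k-1}\mathrm e_{k+1}$, and so $b_k^2\ge\frac{15}8b_{k-1}b_{k+1}$. Also, $\gamma_{k-1}\gamma_{k+1}\le\frac{15}8\gamma_k^2$. Hence $p_\star=\sum_j\alpha_j\mathrm e_j(w)$, where the sequence $(\alpha_j)$ is log-concave and has no internal zeros.

For the pair $(w_1,w_2)$, inequality (1) reads $\theta_1^2\ge\theta_0\theta_2$, where $\theta_t\triangleq\sum_j\alpha_{j+t}\,\mathrm e_j(w_3,\dots,w_6)$. It holds because a convolution of log-concave sequences without internal zeros is log-concave.

*One variable of each type.* Consider the PMF associated with a positive point $(z,w)$. Given the number $k$ of ones among the first four coordinates, the two groups of coordinates are independent. By Newton's inequalities, the conditional probability that the coordinate of $w_1$ equals $1$ is non-increasing in $k$.

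Write $b=U+z_1U'$, with subscripts again denoting homogeneous parts. The conditional odds that the coordinate of $z_1$ equals $1$ are $z_1U'_{k-1}/U_k$. These are non-decreasing in $k$, because $\mathrm e_k^2\ge3\mathrm e_{k-1}\mathrm e_{k+1}$ in three variables and $\sigma^2\le3$ imply $U'_kU_k\ge U'_{k-1}U_{k+1}$. A non-increasing and a non-decreasing function of $k$ have nonpositive covariance, which gives (1).

*Two $z$-variables.* By relabeling, consider $(z_1,z_2)$. Fix $w>0$. The sequence $c_k\triangleq\gamma_k\mathrm e_{5-k}(w)$ is positive and log-concave by Newton's inequalities. Rescaling $z$ and the polynomial, we may assume that $c_2=1$ and $c_1=c_3=\rho$. Then $\rho\le1$ and $c_0,c_4\le\rho^2$.

Write $b=P+z_1A+z_2B+z_1z_2Q$, where $P,A,B,Q$ are polynomials in $z_3,z_4$. The difference of the two sides of (1) for $p_\star$ is
$$\Bigl(\sum_{k=0}^2c_{k+1}A_k\Bigr)\Bigl(\sum_{k=0}^2c_{k+1}B_k\Bigr)-\Bigl(\sum_{k=0}^2c_kP_k\Bigr)\Bigl(\sum_{k=0}^2c_{k+2}Q_k\Bigr).$$
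Replacing $c_0$ and $c_4$ by $\rho^2$ can only decrease this expression. Expanding and using $\rho^4\le\rho^3\le\rho^2$, we find that it is at least
$$
\begin{aligned}
&\rho^2(AB-PQ)+(1-\rho^2)(A_1B_1-P_2Q_0)\\
&\quad+(\rho-\rho^2)\bigl[(A_0B_1+A_1B_0-P_1Q_0)+(A_1B_2+A_2B_1-P_2Q_1)\bigr].
\end{aligned}
$$
The first term is nonnegative by Lemma 15. The other three polynomials in parentheses have nonnegative coefficients, because $\sigma^2\le2$. ∎

### 3) Log-concavity

All $5$-subsets of the variables occur in $p_\star$. By the characterization of Lorentzian polynomials [22], $p_\star$ is log-concave if the Hessian of each derivative in three distinct variables has exactly one positive eigenvalue. We show that at $a=0$ these $7\times7$ Hessians have this property and are nonsingular. Since $p_\star$ equals its dual at $a=0$, Item 1 of the theorem then follows for small $a$ by continuity.

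Let $a=0$, and differentiate in $j$ of the $z$-variables and $3-j$ of the $w$-variables. Two groups of sizes $s=4-j$ and $s'=3+j$ remain. The Hessian has zero diagonal. Its other entries are $\gamma_{j+2}$ within the first group, $\gamma_j$ within the second group, and $\gamma_{j+1}$ across the groups.

The Hessian is negative definite on the vectors that sum to zero on each group. On the complementary invariant plane its determinant is negative, because
$$\frac{(s-1)(s'-1)\gamma_j\gamma_{j+2}}{ss'\gamma_{j+1}^2}=\frac{15}{16},\ \frac89,\ \frac34\qquad\text{for }j=0,1,2,$$
and because $s=1$ for $j=3$. This proves the claim.

### 4) The S-NFG

Take $m$ left nodes with polynomial $p_\star$. For each of them, join the edges of $z_1,z_2$ to a new right node with polynomial $\mathrm e_1$, and do the same for $z_3,z_4$. Join all $6m$ edges of the $w$-variables to one common right node with polynomial $\mathrm e_{3m}$. This S-NFG $\mathsf N_m$ has $10m$ edges and $r=5m$.

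*The partition function.* In a valid configuration, each left node has $x_1+x_2=x_3+x_4=1$. It therefore has three ones on its $w$-edges, and the constraint at the common right node holds automatically. Summing over the $w$-edges cancels the factor $\gamma_2$.

The four remaining choices correspond to $u_2=-u_1$ and $u_4=-u_3$ with $u_1,u_3\in\{\pm1\}$. For these, $G(u)=1-4au_1u_3-a^3$. Hence
$$Z(\mathsf N_m)=4^m(1-a^3)^m .$$

*The Bethe partition function.* At every node, consider the PMF proportional to the local function. Since $G$ has constant term $1$ and no linear terms, $p_\star(\mathbf 1,\mathbf 1)=16$ and each $z$-edge has marginal $1/2$. By symmetry, each $w$-edge has marginal $(5-2)/6=1/2$. The marginals at the right nodes are also $1/2$.

Thus the all-one messages form an SPA fixed point. Evaluating $F_{\mathrm B,\mathcal E}$ at $\beta=\frac12\mathbf 1$ gives
$$Z_{\mathrm B}(\mathsf N_m)\ \ge\ 16^m\cdot2^{2m}\cdot\binom{6m}{3m}\cdot2^{-10m}\ \ge\ \frac{4^m}{6m+1}.$$
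This proves Item 2 with $\delta=a^3$.

Finally, replace each edge by a path of three edges through two new nodes with polynomial $z+z'$. The graph remains bipartite and has no parallel edges, and $r$ increases by $10m$. As in Step 1 of Appendix D, neither $Z$ nor $Z_{\mathrm B}$ changes. ∎

## Appendix F. Proof of Proposition 10

The difference of the two sides of (1) does not depend on $z_e$ or $z_{e'}$. The derivative of the outgoing message on $e$ with respect to the incoming message on $e'$ is minus this difference, divided by $(p_v|_{z_e=0})^2$. This proves Item 1.

For Item 2, let $(\overleftarrow V,\overrightarrow V)$ be the fixed point, with edge beliefs given by $\beta_e/(1-\beta_e)=\overleftarrow V_e\overrightarrow V_e$. The PMFs proportional to $f_{\mathrm L}(x)\overleftarrow V^x$ and $f_{\mathrm R}(x)\overrightarrow V^x$ both have mean $\beta$. Along their polytopes, the gradients of $\phi_{\mathrm L}$ and $\phi_{\mathrm R}$ at $\beta$ are therefore $-\log\overleftarrow V$ and $-\log\overrightarrow V$. So $\beta$ is a stationary point of $F_{\mathrm B,\mathcal E}$, and by Proposition 6 it is a minimizer.

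Translate the logarithmic messages so that $T(0)=0$. Each half-iteration reverses order and is homogeneous of degree $-1$ in the messages. Hence $T$ preserves order and commutes with adding constants. Along an orbit, $\max_ey_e$ is thus non-increasing and $\min_ey_e$ is non-decreasing. Let $\omega_0$ be their initial difference, which we may assume is positive.

Choose $\ell$ such that the Jacobian of $T^\ell$ at $0$ has only positive entries, and let $\mathbf 1_{e'}$ denote a unit vector. The function
$$\tau\mapsto-\bigl(T^\ell(-\tau\mathbf 1_{e'})\bigr)_e\big/\tau$$
has a positive limit at $0$. By monotonicity, it is positive on $(0,\omega_0]$, and it is continuous there. It is therefore at least some $c\in(0,1)$, uniformly in $e$ and $e'$.

Suppose that $y$ has $\max y-\min y=\omega\le\omega_0$, with its minimum at $e'$. Then $y\le(\max y)\mathbf 1-\omega\mathbf 1_{e'}$, and so $\max T^\ell(y)\le\max y-c\omega$. The nested intervals $[\min y,\max y]$ thus shrink by a factor of at least $1-c$ every $\ell$ iterations.

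Consequently, $\overleftarrow V_t$ converges exponentially fast to $\kappa\overleftarrow V$ for some $\kappa>0$. Then $\overrightarrow V_t$ converges to $\kappa^{-1}\overrightarrow V$, and the edge beliefs converge to $\beta$. ∎
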